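# Sharp Minimax Rates for Online Distribution Learning with Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the minimax KL-risk of online conditional distribution estimation from $\epsilon$-locally private labels. For a class of $K$ functions, an unbounded label set and horizon $T$, Sima et al. (2024) placed this risk between $\frac1\epsilon\sqrt{KT}$ and $\frac1\epsilon\sqrt{KT\log^5(KT)}$ for small $\epsilon$. Neither bound is tight. With $M$ labels, any $\epsilon>0$, and $T$ above an explicit threshold, the risk is
$$\Theta\Big(\frac{e^{\epsilon/2}}{e^\epsilon-1}\sqrt{\min\{M,K\}\,T\log K}\Big).$$
For $\epsilon\le1$ we find its order at every horizon. For unbounded label sets, letting the mechanisms depend on earlier messages saves exactly the factor $\sqrt{\log K}$. We also solve the open problem of Sima et al. on the averaged total variation risk.

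## 1 Introduction

Online conditional distribution learning asks a learner to forecast the law of a label from its context, one round at a time. Nature fixes $f$ in a known class $\mathcal F$ of $K$ distribution-valued functions. In round $t$ the learner sees a feature $\mathbf x_t$, announces $\hat p_t$ and pays $\mathsf{KL}(f(\mathbf x_t),\hat p_t)$. If it then observes $Y_t\sim f(\mathbf x_t)$, the Bayes mixture pays at most $\log K$ in total, in expectation.

Sima, Wu, Milenkovic and Szpankowski (2024) considered the version in which $Y_t$ belongs to a user, who releases only a locally private message. Each user acts without seeing earlier messages. Write
$$\kappa=\frac{e^\epsilon}{(e^\epsilon-1)^2},$$
which is of order $\epsilon^{-2}$ for $\epsilon\le1$ and of order $e^{-\epsilon}$ for $\epsilon>1$. For unbounded label sets they proved the bounds
$$\Omega\big(\sqrt{\kappa KT}\big)\qquad\text{and}\qquad O\Big(\sqrt{KT\log K}\,\Big(\log(KT)+\frac{\log^2(KT)}{\epsilon}\Big)\Big).$$
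These differ by logarithms in both $K$ and $T$, and by a factor exponential in $\epsilon$ when $\epsilon$ is large. This paper closes all of these gaps.

### 1.1 Results and Techniques

Let $M$ be the number of labels, and put
$$d=\min\{M,K\},\qquad \Delta=\frac{\kappa\, d\log K}{T}.$$
All implied constants are absolute, and $K,M\ge2$.

**Theorem 1 (Lower Bound).** *For all $K,M,T,\epsilon$ there is a class of size at most $K$ on which every non-interactive $\epsilon$-private scheme has KL-risk*
$$\Omega\big(T\min\{\log d,\ \log(1+\sqrt\Delta)\}\big).$$

**Theorem 2 (Upper Bound).** *Every class of size $K$ admits a non-interactive $\epsilon$-private scheme, using only private coins, with KL-risk*

*(a) $O\big(T\min\{\log d,\ \log(1+\sqrt\Delta)\}\big)$ if $\epsilon\le1$;*

*(b) $O\big(\sqrt{\kappa dT\log K}+d\log^3K\,\log^2(KT)\big)$ if $\epsilon>1$.*

The minimax risk is therefore $\Theta(\sqrt{\kappa dT\log K})$ when $\epsilon\le1$ and $T\ge d\log K/\epsilon^2$, and also when $\epsilon>1$ and $T\ge e^\epsilon d\log^9(KT)$.

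The earlier mechanism privatizes a clipped log-likelihood, and the clipping costs logarithms. Our users instead privatize one vector in the unit ball, obtained from the Lewis weights of the candidate distributions. From this message the learner can estimate the mean of any function of the label without bias. It can thus choose a surrogate loss adapted to its current weights, although the user does not know those weights.

For large $\epsilon$ we apply this construction within small Hellinger balls. A sparse cover lets one mechanism serve all the balls at a total cost linear in $K$.

**Theorem 3 (Interaction).** *Every class of size $K$ admits a sequentially interactive $\epsilon$-private scheme with KL-risk $O(\sqrt{\kappa KT}+K)$. If $M\ge K$, some class of size at most $K$ forces every such scheme to have KL-risk $\Omega(\min\{T,\sqrt{\kappa KT}\})$.*

**Theorem 4 (Total Variation).** *For $\epsilon\le1$, the worst-case minimax averaged TV-risk of non-interactive schemes is $\Theta(\min\{1,\sqrt\Delta\})$.*

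Sima et al. bounded the latter risk by $\tilde O\big((K/(\epsilon^2T))^{1/4}\big)$. Their Remark 1 asks whether $\tilde O\big(\frac1\epsilon\sqrt{K/T}\big)$ is attainable. Theorem 4 shows that it is, without interaction.

### 1.2 Related Work

The closest work is Sima et al. (2024). Before it, Wu et al. (2023) analyzed randomized response, which gives KL-risk $\tilde O(\frac M\epsilon\sqrt{T\log K})$. Theorem 2 replaces $M$ by the optimal $\sqrt{\min\{M,K\}}$.

The batch counterpart, with total variation loss, is locally private hypothesis selection (Gopi et al., 2020; Pour et al., 2024; Kamath et al., 2025). There, Gopi et al. derived a non-interactive $\Omega(K\log K)$ sample lower bound from Ullman (2018), on exponentially large alphabets. Pour et al. showed that interaction removes the logarithm. Theorems 1 and 3 establish the corresponding separation for online KL-risk. Our lower bound builds on the orthogonality arguments of Ullman and of Sima et al. The quantity $\kappa$ is familiar from discrete distribution estimation (Ye and Barg, 2018).

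Our first mechanism is a factorization mechanism in the spirit of Edmonds et al. (2020). Lewis weights play the role that John's ellipsoid plays in linear bandits (Bubeck et al., 2012). Other borrowed tools are credited where they are used.

**Summary of contributions.** We (i) sharpen both sides of the theorem of Sima et al. until they match; (ii) find the optimal dependence on the label set and on the privacy level; (iii) determine the gain from interaction; and (iv) settle the averaged TV-risk for $\epsilon\le1$.

## 2 Problem Setup and Preliminaries

**Definition 1.** A channel $Q$ is *$\epsilon$-private* if $Q(B\mid y)\le e^\epsilon Q(B\mid y')$ for all inputs $y,y'$ and all events $B$. We write $Qp$ for its output law when the input has law $p$.

### 2.1 Problem Formulation

Let $\mathcal Y=[M]$, let $\mathcal X$ be an infinite feature space, and let $\mathcal F=\{f_1,\dots,f_K\}$ consist of maps from $\mathcal X$ to distributions on $\mathcal Y$. Nature selects an index $j$. In round $t$ it reveals $\mathbf x_t$, the learner predicts $\hat p_t$, and a user sends $Y_t\sim f_j(\mathbf x_t)$ through an $\epsilon$-private channel.

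In a *non-interactive* scheme the channel may depend on $\mathcal F,T,t$ and $\mathbf x_t$, as do the mechanisms of Sima et al. In a *sequentially interactive* scheme it may also depend on earlier features and messages. The KL-risk and the averaged TV-risk of a scheme are
$$\sup_{j,\mathbf x^T}\mathbb E\sum_{t=1}^T\mathsf{KL}(f_j(\mathbf x_t),\hat p_t),\qquad \sup_{j,\mathbf x^T}\frac1T\,\mathbb E\sum_{t=1}^T|f_j(\mathbf x_t)-\hat p_t|_{\mathsf{TV}}.$$

When analyzing one round of an algorithm, we condition on the past and write $p_i=f_i(\mathbf x_t)$. We discard labels on which every $p_i$ vanishes. A user holding such a label behaves as if holding a fixed retained label, which preserves privacy.

### 2.2 Hellinger Distance

Write $\langle p,g\rangle=\sum_yp[y]g(y)$. For nonnegative vectors let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. This is a metric, its square is convex in each argument, and $H^2(p,q)\le\|p-q\|_1$. The triangle and Cauchy–Schwarz inequalities give
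$$\langle p,g^2\rangle\le2\langle q,g^2\rangle+2\|g\|_\infty^2H^2(p,q),\tag{1}$$
$$\langle p-q,g\rangle^2\le2H^2(p,q)\,\langle p+q,g^2\rangle.\tag{2}$$
For distributions we also use (Birgé and Massart, 1998, Lemma 5)
$$H^2(p,q)\le\mathsf{KL}(p,q)\le\big(2+\log\|p/q\|_\infty\big)H^2(p,q).\tag{3}$$

## 3 An $\Omega(\sqrt{\kappa dT\log K})$ Lower Bound

A two-point argument only makes the learner acquire a constant amount of information. To gain the factor $\sqrt{\log K}$, we make every accurate prediction nearly identify one of many distributions.

*Sketch of Proof of Theorem 1.* Each hard distribution spreads mass $a$ over an affine hyperplane of $\mathbb F_k^n$ and puts the rest on a dummy label. If there are $N$ hyperplanes, a private message carries at most $a^2k/(N\kappa)$ information about the true one. We assign independent hyperplanes to about $\log K/\log N$ features.

When $ak\le\sqrt\Delta/10$, the learner never acquires more than $0.04\log N$ information about the current hyperplane. Fano's inequality then gives loss $\Omega(a)$ per round for $k=2$, and $\Omega(\log k)$ per round for $a=1$ and large $k$. Appendix A contains the full proof.

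## 4 Small $\epsilon$ via Lewis Weights

### 4.1 Exponential weights

Each of our learners keeps a positive probability vector $w$ on $[K]$, initially uniform. If a round changes $w$ to $w'$, call $\Gamma=\mathbb E\log(w'_j/w_j)$ its *progress*. Telescoping gives
$$\mathbb E\sum_{t}\Gamma_t\le\log K.\tag{4}$$

We use a standard surrogate for the log-likelihood ratio (see van de Geer, 2000).

**Lemma 1.** *Let $q\ge\sum_iw_ip_i$ be a positive vector. Put $g_i=\log\frac{q+p_i}{2q}$ and $V=\sum_iw_ig_i^2$. At every label, $V\le4$ and*
$$\tfrac12\log\frac{p_j}q\le g_j-\sum_iw_ig_i-\frac V4.$$

*Proof.* We have $g_i\ge-\log2$, and $e^x\ge1+x+x^2/4$ for $x\ge-\log2$. Since $\sum_iw_ie^{g_i}\le1$, it follows that $V/4\le-\sum_iw_ig_i\le\log2$. By AM–GM, $\frac12\log(p_j/q)\le g_j$. ∎

Part (ii) of the next lemma is the usual argument for tempered posteriors (Zhang, 2006).

**Lemma 2.** *(i) If $w'_i\propto w_ie^{X_i}$ for bounded random variables $X_i$, then*
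$$\Gamma\ge\mathbb E\Big[X_j-\sum_iw_iX_i\Big]-\sum_iw_i\,\mathbb E\big[e^{X_i}-1-X_i\big].$$
*(ii) Let $Q$ be a private channel with finite range and let $z\sim Qp_j$. If $w'_i\propto w_i\sqrt{Qp_i[z]}$, then $\Gamma\ge\frac12\sum_iw_iH^2(Qp_i,Qp_j)$.*

*Proof.* Apply $-\log x\ge1-x$, to $x=\sum_iw_ie^{X_i}$ in (i) and to $x=\sum_iw_i\sqrt{Qp_i[z]/Qp_j[z]}$ in (ii). ∎

### 4.2 Our scheme

**Change of density.** For $m=0$ the following is the change of density of Lewis (1978). The offset $m$ is needed in Section 5.

**Lemma 3.** *Let $E\subseteq\mathbb R^{\mathcal Y}$ be a subspace of dimension $n\ge1$, and let $m\in\mathbb R^{\mathcal Y}$ be nonnegative. There are a distribution $\nu$ and a map $u$ from $\mathcal Y$ to the unit ball of $\mathbb R^n$ with the following properties, where $\mu=m+\nu$. First, $\langle\mu,\|u\|^2\rangle=1$. Second, for every $g:\mathcal Y\to\mathbb R$, the vector $\theta_g=n\sum_y\mu[y]g(y)u(y)$ satisfies*
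$$\|\theta_g\|^2\le n\langle\mu,g^2\rangle,\qquad \mathbb E_{Y\sim p}\langle\theta_g,u(Y)\rangle=\langle p,g\rangle\quad\text{for all distributions }p\in E.$$

*Proof.* Let $b_y\in\mathbb R^n$ be the rows of a matrix whose columns form a basis of $E$. Where $b_y=0$, set $\nu[y]=0$ and $u(y)=0$. Over distributions $\nu$ on the remaining labels, minimize
$$\log\det\Sigma,\qquad\Sigma=\sum_y\frac{b_yb_y^\top}{\mu[y]}.$$
The matrix $\Sigma$ is bounded below by a fixed positive definite matrix, and its trace diverges if some $\mu[y]\to0$. So the minimum is attained, with all these $\mu[y]$ positive.

The partial derivative in $\nu[y]$ is $-\tau_y$, where $\tau_y=b_y^\top\Sigma^{-1}b_y/\mu[y]^2$. The optimal $\nu$ is therefore supported on maximizers of $\tau$, and
$$\max_y\tau_y=\langle\nu,\tau\rangle\le\langle\mu,\tau\rangle=n.$$
Set $u(y)=\Sigma^{-1/2}b_y/(\sqrt n\,\mu[y])$. Then $\|u(y)\|\le1$ and $\sum_y\mu[y]u(y)u(y)^\top=I/n$. Taking the trace proves the first claim.

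For a unit vector $e$, Cauchy–Schwarz gives $\langle e,\theta_g\rangle^2\le n^2\langle\mu,g^2\rangle/n$. Finally, each $p\in E$ has the form $p[y]=\mu[y]\langle x,u(y)\rangle$ for some $x$. Hence $\mathbb E_pu(Y)=x/n$, and $\langle\theta_g,x/n\rangle=\langle p,g\rangle$. ∎

**The privatization scheme.** Unbiased private mechanisms for the Euclidean ball are due to Duchi et al. (2018). We use a version with values in a cube, built from the complex Riesz product of Salem and Zygmund (1947). Put $\sigma=2\coth(\epsilon/2)$, so that $\sigma^2=4+16\kappa$.

**Lemma 4.** *There is an $\epsilon$-private channel taking $v$ in the unit ball of $\mathbb R^n$ to $Z\in\{\pm\sigma\}^n$ such that*
$$\mathbb EZ=v,\qquad\mathbb EZZ^\top=\sigma^2I,\qquad\mathbb E\cosh\langle\theta,Z\rangle\le e^{\sigma^2\|\theta\|^2/2}\quad\text{for all }\theta.$$

*Proof.* For $\xi\in\{\pm1\}^n$ let $\phi(\xi)=\operatorname{Im}\prod_{l}(1+\mathrm iv_l\xi_l)$. This function is odd, its linear Fourier coefficients are the $v_l$, and $|\phi|\le\prod_l(1+v_l^2)^{1/2}<2$.

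Output $\sigma\xi$ with probability $2^{-n}(1+\phi(\xi)/\sigma)$. Likelihood ratios are at most $(\sigma+2)/(\sigma-2)=e^\epsilon$, and $\mathbb EZ=v$. Since $\phi$ is odd, every even function of $Z$ has the same mean as under uniform signs. This gives the other two claims. ∎

**Distribution learning algorithm.** Set
$$\gamma=\frac{\sigma^2d\log K}T,\qquad\eta=\sqrt{\frac{(1+\gamma)\log K}{\sigma^2dT}}.$$

> **Algorithm 1** (one round)
> 1. Both parties obtain the same $\nu,u$ from Lemma 3, with $E=\operatorname{span}\{p_1,\dots,p_K\}$ and $m=0$.
> 2. The learner sets $q=\sum_iw_ip_i+\gamma\nu$ and predicts $\hat p=q/(1+\gamma)$.
> 3. The user sends the output $Z$ of Lemma 4 on input $u(Y)$.
> 4. With $h_i=\log(1+p_i/q)$, the learner updates $w'_i\propto w_i\exp(\eta\langle\theta_{h_i},Z\rangle)$.

Step 3 does not involve $w$, so the scheme is non-interactive.

**Theorem 5.** *If $T\ge\log K$, the KL-risk of Algorithm 1 is at most*
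$$T\log(1+\gamma)+6T\sqrt{\frac\gamma{1+\gamma}}\ \le\ 7\sigma\sqrt{dT\log K}.$$

*Proof.* Let $\bar p=\sum_iw_ip_i$. We have $\dim E\le d$ and $\log(1+x)\le\sqrt x$, so Lemma 3 gives $\|\theta_{h_i}\|^2\le d\langle\nu,p_i/q\rangle$. Consequently
$$\|\theta_{h_i}\|^2\le\frac d\gamma,\qquad\sum_iw_i\|\theta_{h_i}\|^2\le d\Big\langle\nu,\frac{\bar p/\nu}{\bar p/\nu+\gamma}\Big\rangle\le\frac d{1+\gamma},\tag{5}$$
where the last step is Jensen's inequality. In particular,
$$\eta^2\sigma^2\|\theta_{h_i}\|^2\le\frac1{\sigma^2d}+\frac{\log K}T\le2.$$

Put $X_i=\eta\langle\theta_{h_i},Z\rangle$. We have $e^x-1-x\le2(\cosh x-1)$ for all $x$, and $e^s-1\le2s$ on $[0,1]$. Lemma 4 therefore yields
$$\mathbb E[e^{X_i}-1-X_i]\le2\eta^2\sigma^2\|\theta_{h_i}\|^2.$$
Also $\mathbb EX_i=\eta\langle p_j,h_i\rangle$, and $h_i=g_i+\log2$ in the notation of Lemma 1. By Lemma 1, Lemma 2(i) and (5),
$$\Gamma\ge\frac\eta2\big(\mathsf{KL}(p_j,\hat p)-\log(1+\gamma)\big)-\frac{2\eta^2\sigma^2d}{1+\gamma}.$$
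By (4), the risk is at most $T\log(1+\gamma)+\frac{2\log K}\eta+\frac{4\eta\sigma^2dT}{1+\gamma}$. Substituting $\eta$ completes the proof. ∎

*Proof of Theorem 2(a).* Predicting the uniform distribution (if $M\le K$) or the uniform mixture of the $p_i$ (if $M>K$) costs at most $T\log d$. This suffices if $T<\log K$, because then $\Delta>0.9d$.

Otherwise use the better of this rule and Algorithm 1. The first bound of Theorem 5 is $O(T\log(1+\sqrt\gamma))$, and $\gamma\le21\Delta$ for $\epsilon\le1$. ∎

## 5 Large $\epsilon$ via Sparse Covers

Theorem 5 does not capture the decay in $\epsilon$, since $\sigma>2$. We now design estimates whose variance is proportional to $\kappa+V$. The negative term in Lemma 1 then pays for the part proportional to $V$.

### 5.1 Two randomizers

The first is optimized unary encoding (Wang et al., 2017).

**Lemma 5.** *For $\epsilon\ge1/2$ there is an $\epsilon$-private channel on any finite set whose output, on input $y$, yields for every function $g$ an estimate $\hat g$ with*
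$$\mathbb E\hat g=g(y),\qquad\mathbb E\hat g^2=2g(y)^2+4\kappa\|g\|_2^2,\qquad|\hat g|\le6\|g\|_1.$$

*Proof.* Send independent bits $B_x$, with mean $1/2$ for $x=y$ and mean $\pi=1/(e^\epsilon+1)$ otherwise. Likelihood ratios are at most $(1-\pi)/\pi=e^\epsilon$. The variable $\hat B_x=(B_x-\pi)/(1/2-\pi)$ has mean $\mathbf 1_{x=y}$, variance $4\kappa+\mathbf 1_{x=y}$ and absolute value at most $2/(1-e^{-\epsilon})<6$. Take $\hat g=\sum_xg(x)\hat B_x$. ∎

The second privatizes direction and magnitude separately, as in Bhowmick et al. (2018).

**Lemma 6.** *For every $\epsilon>0$ there is an $\epsilon$-private channel $v\mapsto Z$ on the unit ball of $\mathbb R^n$, with finite range, such that for an absolute constant $c_0$,*
$$\mathbb EZ=v,\qquad\mathbb EZZ^\top\preceq c_0(\kappa+\|v\|^2)I,\qquad\|Z\|_\infty^2\le c_0(1+\kappa).$$

*Proof.* For $\epsilon\le1$ use Lemma 4. Otherwise fix an integer $J$ with $4^{-J}\le\kappa$. Let $l$ be the largest element of $\{0,\dots,J\}$ with $2^{-l}\ge\|v\|$, so that $4^{-l}\le4\|v\|^2+\kappa$.

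Apply Lemma 4 to $2^lv$ with budget $1/2$, obtaining $Z'$. Independently apply Lemma 5 to $l$ with budget $\epsilon-1/2$ and $g(x)=2^{-x}$. This change of budget multiplies $\kappa$ by a bounded factor. Hence $\mathbb E\hat g=2^{-l}$, $\mathbb E\hat g^2=O(\|v\|^2+\kappa)$ and $|\hat g|\le12$. The product $Z=\hat gZ'$ is $\epsilon$-private by composition and has the stated properties. ∎

### 5.2 Our scheme

Let $\epsilon>1$ and $L=\log(KT)$. The case $T=1$ is trivial, so let $T\ge2$. We may assume $\kappa\ge1/T$. Otherwise we lower $\epsilon$ until $\kappa=1/T$, and the resulting term $\sqrt{d\log K}$ is absorbed by the second term of Theorem 2(b).

**Refinement.** For nonempty $A\subseteq[K]$, let $w^A$ be $w$ conditioned on $A$, and define
$$q=\sum_{i\in A}w_i^Ap_i+\frac1{KT}\sum_{i=1}^Kp_i,\qquad\hat p=\frac q{1+1/T}.\tag{6}$$
Define $g_i$ and $V$ from $(w^A,q)$ as in Lemma 1. Then $|g_i|\le L$.

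To *refine on $A$* with estimates $\hat g_i$, multiply $w_i$ by $e^{\eta\hat g_i}$ for $i\in A$, and rescale these weights to keep their total unchanged. Suppose that $j\in A$ and that
$$\mathbb E\hat g_i=\langle p_j,g_i\rangle,\qquad|\hat g_i|=O(dL),\qquad\sum_{i\in A}w_i^A\,\mathbb E\hat g_i^2=O\big(d(\langle p_j,V\rangle+\kappa)\big).\tag{7}$$
Let $\eta\le c/(dL)$ for a small absolute constant $c$. Apply Lemmas 1 and 2(i) to $w^A$, using $e^x-1-x\le x^2$ for $|x|\le1$. The gain $\eta\langle p_j,V\rangle/4$ absorbs the loss $O(\eta^2d\langle p_j,V\rangle)$, so the progress of the refinement is at least
$$\frac\eta2\Big(\mathsf{KL}(p_j,\hat p)-\frac1T\Big)-O(\eta^2\kappa d).\tag{8}$$

**The privatization scheme.** By a *ball* we mean a closed ball in $[K]$ for the pseudometric $H(p_i,p_{i'})$. The following key lemma is proved in Appendix B.

**Lemma 7.** *Let $M>K$. There are $\rho>0$, a number $\Lambda=\Theta(KL\log^2K)$, and $\epsilon$-private channels $W_0,W$ with finite range such that the following hold. The channels depend only on $p_1,\dots,p_K$ and $\epsilon$.*

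*(i) For any weights $w$ and any ball $A$ of radius $\rho$, the output of $W_0$ yields estimates that satisfy (7) whenever $j\in A$.*

*(ii) If $H(p_i,p_j)>\rho/2$, then $H^2(Wp_i,Wp_j)\ge H^2(p_i,p_j)/\Lambda$.*

**Distribution learning algorithm.** The learner uses $W$ to find the right ball and $W_0$ to learn within it. It chooses the center by the smallest-majority-ball rule of robust estimation (see Hsu and Sabato, 2016).

> **Algorithm 2** (one round)
> 1. Let $\varrho_i$ be the least radius at which the ball around $i$ has weight greater than $1/2$. Choose $i_0$ minimizing $\varrho_i$.
> 2. Let $A$ be the ball of radius $\rho$ around $i_0$, and predict by (6).
> 3. The user applies $W_0$ or $W$ according to a fair private coin, and sends the coin and the output $z$.
> 4. After $W_0$, refine on $A$. After $W$, update $w'_i\propto w_i\sqrt{Wp_i[z]}$.

*Proof of Theorem 2(b).* If $M\le K$, send the label through Lemma 5, predict by (6) with $A=[K]$, and always refine. Lemma 5 and $V\le4$ give (7). By (4) and (8), the risk is $O(\log K/\eta+\eta\kappa dT+1)$. Take $\eta=\min\{c/(dL),\sqrt{\log K/(\kappa dT)}\}$.

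If $M>K$, run Algorithm 2 with $\eta=\min\{c/(\Lambda L),\sqrt{\log K/(\kappa KT)}\}$, for a sufficiently small $c$. We claim that in every round
$$\Gamma\ge\frac\eta4\,\mathsf{KL}(p_j,\hat p)-O\Big(\frac{\eta L}T+\eta^2\kappa K\Big).\tag{9}$$
If $j\in A$, this follows from (8), since the other update has nonnegative progress by Lemma 2(ii).

Suppose $j\notin A$, so that $h=H(p_j,p_{i_0})>\rho$. Refinement leaves $w_j$ unchanged. Two balls of weight greater than $1/2$ intersect, so $h\le\varrho_j+\varrho_{i_0}\le2\varrho_j$. By the definition of $\varrho_j$, at least half the weight lies at distance at least $\varrho_j\ge h/2>\rho/2$ from $j$. Lemmas 2(ii) and 7(ii) give
$$\Gamma\ge\frac{h^2}{32\Lambda}.$$
On the other hand, every member of $A$ is within $2h$ of $j$. Convexity gives $H^2(p_j,\hat p)\le4h^2+2/T$. Since $p_j/\hat p\le K(T+1)$, inequality (3) gives
$$\mathsf{KL}(p_j,\hat p)=O(Lh^2+L/T).$$
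As $\eta\le c/(\Lambda L)$, this proves (9).

By (4) and (9), the risk is
$$O\Big(\frac{\log K}\eta+\eta\kappa KT+L\Big)=O\big(\sqrt{\kappa KT\log K}+\Lambda L\log K\big).\qquad∎$$

## 6 Interactive Privacy via Modified INF

A user who knows $w$ can report the surrogate of hypothesis $i$ with variance proportional to $1/w_i$. This is the variance that arises in multi-armed bandits, where the INF algorithm of Audibert and Bubeck (2009) removes the logarithm. We use its mirror descent form, with the Bregman divergence of $-2\sum_i\sqrt{w_i}$:
$$D(x,w)=\sum_i\frac{(\sqrt{x_i}-\sqrt{w_i})^2}{\sqrt{w_i}}.$$

> **Algorithm 3** (one round)
> 1. Predict $\hat p=q=\sum_iw_ip_i$, and define $g_i,V$ as in Lemma 1.
> 2. The user sends the output $Z$ of Lemma 6 on input $v=(\frac12\sqrt{w_i}\,g_i(Y))_{i\in[K]}$.
> 3. Set $\hat g_i=2Z_i/\sqrt{w_i}$. Let $w'$ maximize $\eta\langle x,\hat g\rangle-D(x,w)$ over probability vectors $x$.

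Step 2 is valid because $\|v\|^2=V(Y)/4\le1$.

*Proof of the upper bound in Theorem 3.* Take $\eta=c/\sqrt{K+\kappa T}$. For small $c$, the numbers $\beta_i=2\eta Z_i$ satisfy $|\beta_i|\le1/2$, and $8c_0\eta\sqrt K\le1$.

The maximizer $w'$ is positive. With $e_j$ the $j$th basis vector, its optimality condition gives
$$\eta\langle e_j-w,\hat g\rangle=D(e_j,w)-D(e_j,w')+\big[\eta\langle w'-w,\hat g\rangle-D(w',w)\big].$$
Writing $\delta_i=\sqrt{w_i'}-\sqrt{w_i}$, the bracket equals
$$\sum_i\Big(2\beta_i\delta_i-\frac{(1-\beta_i)\delta_i^2}{\sqrt{w_i}}\Big)\le2\sum_i\beta_i^2\sqrt{w_i}.$$
Given $Y$, the right side has mean at most $8c_0\eta^2\sqrt K\,(\kappa+V(Y)/4)$, and $\hat g_i$ has mean $g_i(Y)$. Initially $D(e_j,w)\le2\sqrt K$.

Sum over rounds and apply Lemma 1. The terms in $V$ have a nonpositive total coefficient, so
$$\frac12\,\mathbb E\sum_t\log\frac{f_j(\mathbf x_t)[Y_t]}{\hat p_t[Y_t]}\le\frac{2\sqrt K}\eta+8c_0\eta\sqrt K\,\kappa T=O\big(K+\sqrt{\kappa KT}\big).$$
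The left side is half the expected cumulative KL loss. ∎

The lower bound in Theorem 3 is proved in Appendix A.

## 7 Bounding Averaged TV-risk

Passing through Pinsker's inequality loses a square root. We keep the mechanism of Algorithm 1 and change only the learner, which now predicts $\hat p=\sum_iw_ip_i$ and updates as in Lemma 2(ii).

**Theorem 6.** *This scheme satisfies $\ \mathbb E\sum_{t}|f_j(\mathbf x_t)-\hat p_t|_{\mathsf{TV}}^2\le2\sigma^2d\log K$.*

*Proof.* Let $Q$ be the channel of the current round, and let $g=\operatorname{sign}(p_i-p_j)$. By Lemmas 3 and 4, the means of $\langle\theta_g,Z\rangle$ under $Qp_i$ and $Qp_j$ differ by $2|p_i-p_j|_{\mathsf{TV}}$. Both second moments are at most $\sigma^2d$. Hence (2) gives
$$|p_i-p_j|_{\mathsf{TV}}^2\le\sigma^2d\,H^2(Qp_i,Qp_j).$$
By Lemma 2(ii) and convexity, $\Gamma\ge|p_j-\hat p|_{\mathsf{TV}}^2/(2\sigma^2d)$. Now apply (4). ∎

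By Cauchy–Schwarz, the averaged TV-risk is at most $\sigma\sqrt{2d\log K/T}$, which is $O(\sqrt\Delta)$ for $\epsilon\le1$. It is also at most $1$. Together with the lower bound in Appendix A, this proves Theorem 4.

**Remark 1.** Three cases are not determined here: the KL-risk for $\epsilon>1$ at horizons below $e^\epsilon d\log^9(KT)$, the TV-risk for large $\epsilon$, and the interactive rate when $M$ is much smaller than $K$.

## A Proof of Theorem 1 and the Lower Bounds in Theorems 3 and 4

**The distributions.** Let $k$ be a power of two with $2k\le d$, and let $n$ be the largest integer with $2k^n\le d$. Embed $G=\mathbb F_k^n$ and one further label $\circ$ in $\mathcal Y$. If $d\in\{2,3\}$, instead take $k=2$, $n=1$ and $\circ=0\in G$. In both cases the number $N=k(k^n-1)/(k-1)$ of affine hyperplanes satisfies
$$\max\{k,\ d/(2k)\}\le N\le d.$$
Let $U$ and $U_S$ be uniform on $G$ and on a hyperplane $S$. For $a\in(0,1]$ define
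$$p_S=(1-a)\delta_\circ+aU_S,\qquad p_0=(1-a)\delta_\circ+aU.$$

Each point lies on $(k^n-1)/(k-1)$ hyperplanes, and each pair of distinct points lies on $k^{n-1}$ fewer. Centering $\psi$ and expanding the squares therefore gives, for every $\psi:G\to\mathbb R$,
$$\sum_S\langle U_S-U,\psi\rangle^2=k\operatorname{Var}_U(\psi).\tag{10}$$

**Information in one message.** Let $Q$ be $\epsilon$-private, with densities $Q(z\mid y)$. Put $m(z)=\min_yQ(z\mid y)$ and $\bar Q(z)=\langle U,Q(z\mid\cdot)\rangle$. For almost every $z$, all the densities lie in $[m,e^\epsilon m]$. Averaging $(e^\epsilon m-Q)(Q-m)\ge0$ over $U$ gives
$$\operatorname{Var}_UQ(z\mid\cdot)\le(e^\epsilon m-\bar Q)(\bar Q-m)\le(e^\epsilon-1)m\,(1-e^{-\epsilon})\bar Q=\frac{m\bar Q}\kappa.$$
Bound each KL divergence below by the corresponding $\chi^2$ divergence, whose denominator is at least $m$. Then (10) yields
$$\max\Big\{\sum_S\mathsf{KL}(Qp_S,Qp_0),\ \sum_S\mathsf{KL}(Qp_0,Qp_S)\Big\}\le a^2k\int\frac{\operatorname{Var}_UQ(z\mid\cdot)}{m(z)}\le\frac{a^2k}\kappa.\tag{11}$$

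**The class.** Choose $B=\lfloor\log K/\log N\rfloor\ge\log K/(2\log N)$ features. The class consists of the $N^B\le K$ assignments of a distribution $p_S$ to each of them, extended arbitrarily to other features. Nature picks a uniformly random member and cycles through the $B$ features.

Fix a round, and let $S$ be the hyperplane of its feature. At most $T/B$ earlier rounds used this feature. Since the scheme is non-interactive, their messages are conditionally independent given $S$. All other messages are independent of these messages and $S$ jointly. By (11),
$$I(S;\hat p_t)\le\frac TB\cdot\frac{a^2k}{N\kappa}\le\frac{4a^2k^2}\Delta\log N\le0.04\log N\qquad\text{if }ak\le\frac{\sqrt\Delta}{10}.$$

We use the following form of Fano's inequality. If every fixed prediction is *good* for at most a fraction $\pi<1$ of the hyperplanes, then
$$\Pr(\hat p_t\text{ is good for }S)\le\frac{I(S;\hat p_t)+\log(2-\pi)}{\log(1/\pi)}.\tag{12}$$
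It follows from the Donsker–Varadhan inequality applied to $\log(1/\pi)\mathbf 1_{\rm good}$.

**The bound $\Omega(T\min\{1,\sqrt\Delta\})$.** Take $k=2$ and $a=\min\{1,\sqrt\Delta/20\}$. Distinct hyperplanes satisfy
$$H^2(p_S,p_{S'})\ge a,\qquad |p_S-p_{S'}|_{\mathsf{TV}}\ge a/2.$$
Call $\hat p$ good for $S$ if $\mathsf{KL}(p_S,\hat p)<a/4$. By (3) and the triangle inequality, it is good for at most one hyperplane.

For $N\ge2$ we have $\log(2-1/N)/\log N<0.64$. So (12) bounds the probability of a good prediction by $0.68$, and each round costs at least $0.08a$ in expectation.

The same argument applies when good means $|p_S-\hat p|_{\mathsf{TV}}<a/4$. This proves the lower bound in Theorem 4.

**The logarithmic regime.** The preceding bound proves Theorem 1 unless $\min\{d/2,\sqrt\Delta/10\}\ge256$. In that case let $k$ be the largest power of two not exceeding this minimum, and take $a=1$. Call $\hat p$ good for $S$ if $\mathsf{KL}(p_S,\hat p)\le\frac14\log k$.

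Put $\psi=\sqrt{k^n\hat p}$ on $G$, so that $\langle U,\psi^2\rangle\le1$. If $\hat p$ is good for $S$, Jensen's inequality gives
$$k^{-1/2}\langle U_S,\psi\rangle=\sum_y\sqrt{p_S[y]\hat p[y]}\ge e^{-\mathsf{KL}(p_S,\hat p)/2}\ge k^{-1/8}.$$
Thus $\langle U_S-U,\psi\rangle\ge k^{3/8}-1\ge k^{1/4}$. By (10), this holds for at most $\sqrt k\le\sqrt N$ hyperplanes.

With $\pi=N^{-1/2}$, (12) bounds the probability of a good prediction by $0.08+0.25$. Each round therefore costs
$$\Omega(\log k)=\Omega\big(\min\{\log d,\log(1+\sqrt\Delta)\}\big),$$
which proves Theorem 1.

**Interactive schemes.** Let $M\ge K$, $k=2$ and $a=\min\{1,\frac18\sqrt{\kappa K/T}\}$. Use the $N\ge K/4$ constant functions $p_S$. Let $P_S$ and $P_0$ be the laws of the transcript when labels are drawn from $p_S$ and $p_0$.

Apply the chain rule, and apply (11) to the channel selected by each history. The histories have law $P_0$ in every term, so
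$$\frac1N\sum_S\mathsf{KL}(P_0,P_S)\le\frac{2a^2T}{N\kappa}\le\frac18.$$
By Pinsker's inequality, the average of $|P_0-P_S|_{\mathsf{TV}}$ is at most $1/4$.

Under $P_0$, the event $\mathsf{KL}(p_S,\hat p_t)<a/4$ has probability at most $1/N\le1/2$ on average over $S$. Under $P_S$ its average probability is thus at most $3/4$. The KL-risk is at least $aT/16$, which completes the proof of Theorem 3. ∎

## B Proof of Lemma 7

**Sparse covers.** Put $\ell=2\log_2K+3$. For any $r>0$ there is a family of sets $C\subseteq[K]$ with three properties:

- every ball of radius $r$ lies in some $C$;
- each $C$ has a center, with distribution denoted $p_C$, within $\ell r$ of all its members;
- $\sum_C|C|\le2K$.

This is the construction of Awerbuch and Peleg (1990), which we recall. Start with all $K$ balls of radius $r$ unprocessed. Let $X$ be an unprocessed ball, and let $X^+$ be the union of the unprocessed balls meeting $X$. While $|X^+|>2|X|$, replace $X$ by $X^+$. Then output $C=X^+$, mark the balls meeting $X$ as processed, and repeat.

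There are at most $\log_2K$ replacements, and each passage from $X$ to $X^+$ adds at most $2r$ to the radius. The final sets $X$ are pairwise disjoint and $|C|\le2|X|$. The three properties follow.

**The channels.** Let $\rho=\sqrt\kappa/\ell$, $\rho_s=2^s\rho$ and $R_s=\ell\rho_s$. Here $s$ runs from $0$ to the first index with $\rho_s\ge\sqrt2$. Since $\kappa\ge1/T$, there are $O(L)$ scales.

At scale $s$ take a cover with $r=\rho_s$. For each of its sets $C$, apply Lemma 3 with
$$E=\operatorname{span}\{p_i:i\in C\},\qquad m=p_C/R_s^2,$$
obtaining $\mu_C$ and $u_C$ in dimension $n\le|C|$.

The channel $W_s$ picks $C$ with probability $\pi_C\propto|C|$, so that $\pi_C\ge|C|/(2K)$. It sends the index of $C$ and the output $Z$ of Lemma 6 on input $u_C(Y)$. The channel $W$ picks $s$ uniformly, and sends $s$ and the output of $W_s$. The choices of $s$ and $C$ do not depend on $Y$, so these channels are $\epsilon$-private.

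**Local estimates.** Fix $s$ and $C$, and write $R=R_s$, $\mu=\mu_C$, $u=u_C$. From the output of $W_s$ define
$$\hat g=\frac{\mathbf 1\{C\text{ was picked}\}}{\pi_C}\,\langle\theta_g,Z\rangle.$$
Let $Y\sim p_j$ with $j\in C$. Lemma 3 gives $\langle p_C,\|u\|^2\rangle\le R^2$, and then (1) gives $\langle p_j,\|u\|^2\rangle\le4R^2$. Since $\kappa\le R^2$, we have $\mathbb E[ZZ^\top\mid C\text{ picked}]\preceq5c_0R^2I$. Using $\|\theta_g\|^2\le n\langle\mu,g^2\rangle$ and $\|Z\|^2\le2c_0n$, we obtain
$$\mathbb E\hat g=\langle p_j,g\rangle,\qquad\mathbb E\hat g^2=O\big(KR^2\langle\mu,g^2\rangle\big),\qquad|\hat g|=O\big(K\langle\mu,g^2\rangle^{1/2}\big).\tag{13}$$
Moreover, by (1), every nonnegative vector $p$ with $H(p,p_C)\le2R$ satisfies
$$R^2\langle\mu,g^2\rangle\le\langle p_C,g^2\rangle+R^2\|g\|_\infty^2\le2\langle p,g^2\rangle+9R^2\|g\|_\infty^2.\tag{14}$$

**Part (i).** Take $s=0$, so that $R^2=\kappa$, and choose $C\supseteq A$. By (13), the estimates $\hat g_i$ are unbiased. Applying (14) with $g=\sqrt V$ and $p=p_j$ gives
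$$\sum_{i\in A}w_i^A\,\mathbb E\hat g_i^2=O\big(K\kappa\langle\mu,V\rangle\big)=O\big(K(\langle p_j,V\rangle+\kappa)\big).$$

It remains to bound $|\hat g_i|$. By (6), convexity and $H^2\le\|\cdot\|_1$, we have $H(q,p_C)\le T^{-1/2}+R\le2R$. Hence $H(q,p_i)\le3R$ for $i\in A$.

We also have $|\log\frac{1+x}2|\le2|\sqrt x-1|$ for $x\ge0$. Indeed, the left side is at most $\log x$ when $x\ge1$, and at most $1-x$ when $x\le1$. Therefore
$$\langle q,g_i^2\rangle\le4H^2(p_i,q)\le36R^2.$$
Now (14) with $p=q$ gives $\langle\mu,g_i^2\rangle\le72+9L^2$, and (13) gives $|\hat g_i|=O(KL)$. This proves (7).

**Part (ii).** Let $h=H(p_i,p_j)>\rho/2$, and let $s$ be the least scale with $\rho_s\ge h$. Then $\rho_s\le2h$, and some $C$ at this scale contains both $i$ and $j$. Take $g=(p_i-p_j)/(p_i+p_j)$, with $0/0=0$. Then $|g|\le1$ and
$$h^2\le\langle p_i-p_j,g\rangle=\langle p_i+p_j,g^2\rangle\le2h^2.$$
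By (13) and (14), the means of $\hat g$ under $W_sp_i$ and $W_sp_j$ differ by at least $h^2$, and both second moments are $O(KR_s^2)=O(K\ell^2h^2)$. Inequality (2) gives
$$H^2(W_sp_i,W_sp_j)=\Omega\Big(\frac{h^2}{K\ell^2}\Big).$$
Since $W$ reports its scale, $H^2(Wp_i,Wp_j)$ is the average of $H^2(W_sp_i,W_sp_j)$ over the $O(L)$ scales. It is therefore $\Omega\big(h^2/(KL\log^2K)\big)$. ∎
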